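\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Divergence and Evaluation Explosion\\ under Local Lipschitz Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many objectives in data science have gradients that are only locally Lipschitz continuous. Varner and Patel showed that, on such objectives, standard methods without a descent test can drive the optimality gap to infinity, while standard methods with a descent test can spend $2^j$ objective evaluations to reach their $j$th iterate. We give a short, self-contained proof of both statements. For the first, we run every method on the convex function $e^{-\theta}-\theta$, and then add a constant to this function near each visited point. For the second, we choose slopes so that no two trial points coincide, and then assign their values freely. The argument also gives more: one smooth function makes all ten methods of the first kind diverge with gradients bounded away from zero, and any finite sequence of evaluation counts can be imposed on the methods of the second kind.
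\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence guarantees for gradient methods usually rest on a global Lipschitz constant for the gradient. Varner and Patel \cite{VP24} argued from examples that a local constant is all one can expect in data science, and they asked what happens to existing methods under this weaker assumption. Their main result is stated as one proposition per method (see Table~\ref{tab:overview}) and has two parts. Both concern objectives that are bounded below and have a locally Lipschitz continuous gradient.
\begin{enumerate}
\item[(A)] For each of the first ten methods and any parameters, there is an objective whose values at the iterates tend to infinity. For all but two of these methods, the gradients at the iterates are also shown to stay away from zero.
\item[(B)] For each of the last four methods, any parameters and any $J\in\mathbb N$, there is an objective on which exactly $2^j$ objective evaluations have been made when the $j$th iterate is accepted, for $j=1,\ldots,J$.
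\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{The methods, the location of the original example, and the corresponding result here.}
\label{tab:overview}
\begin{tabular}{@{}lll@{}}\toprule
\textbf{Method} & \textbf{Original example} & \textbf{Here}\\ \midrule
Diminishing step size & \cite[\S4]{PB} & Theorem~\ref{thm:div}\\
Constant step size & \cite[\S3.2]{VP24} & Theorem~\ref{thm:div}, Proposition~\ref{prop:quartic}\\
Barzilai--Borwein \cite{BB} & \cite[\S3.3]{VP24} & Theorem~\ref{thm:div}\\
Nesterov's acceleration, as in \cite{Li} & \cite[\S3.4]{VP24} & Theorem~\ref{thm:div}\\
Bregman distance \cite{BSTV} & \cite[\S3.5]{VP24} & Theorem~\ref{thm:div}\\
Negative curvature \cite{CR} & \cite[\S3.6]{VP24} & Theorem~\ref{thm:div}\\
Lipschitz approximation \cite{MM} & \cite[\S3.7]{VP24} & Theorem~\ref{thm:div}\\
Weighted gradient-norm damping \cite{WWB} & \cite[\S3.8]{VP24} & Theorem~\ref{thm:div}\\
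Adaptively scaled trust region \cite{GJT} & \cite[\S3.9]{VP24} & Theorem~\ref{thm:div}\\
Polyak's step size \cite{Polyak} & \cite[\S3.10]{VP24} & Theorem~\ref{thm:div}\\ \midrule
Armijo's backtracking \cite{Armijo} & \cite[\S4.2]{VP24} & Theorem~\ref{thm:exp}\\
Cubic regularized Newton \cite{NP} & \cite[\S4.3]{VP24} & Theorem~\ref{thm:exp}\\
Adaptive cubic regularization \cite{CGT11} & \cite[\S4.4]{VP24} & Theorem~\ref{thm:exp}\\
Lipschitz constant line search \cite{CR} & \cite[\S4.5]{VP24} & Theorem~\ref{thm:exp}\\ \bottomrule
\end{tabular}
\end{table}

The original proof of (A) concatenates copies of a seven-piece function due to Patel and Berahas \cite{PB}, and it designs and verifies a trajectory for each method. The closest later work that we know is \cite[\S3]{VP25}. It merges the verifications into one proposition, but it needs a building block with still more pieces and a choice of slopes for each method, and it excludes Polyak's step size. The original proof of (B) uses interpolating polynomials of degree nine. It chooses doubly exponential spacings and slopes, and carries out four inductions to show that the rejected points fall between the polynomial pieces.

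Our proof uses neither building block and solves for no trajectory. It rests on the fact that the values of a smooth function on a set without accumulation points are independent of one another and of the derivatives there (section~\ref{sec:glue}). For (A), it then suffices that the iterates escape to infinity on one fixed function, which follows from crude bounds on the step sizes (section~\ref{sec:div}). For (B), it suffices that the trial points are distinct, which fails for only finitely many slopes at each iterate (section~\ref{sec:exp}). The motivating examples of \cite[\S2]{VP24} play no role in (A) or (B), and we do not revisit them.

The ingredients have precedents. Fixing the oracle's answers first and finding the function afterwards is the resisting oracle technique of Nemirovski and Yudin \cite{NY}; see \cite{Vavasis,CGT22,Toint} for smooth nonconvex examples and \cite{Kornowski} for a recent use of locally affine answers. Gluing with cutoff functions is textbook material \cite[Chapter~2]{Lee}. The observation that a reasonable method should escape to infinity on a decreasing convex function appears in \cite[\S3.1]{VP25}, where a function with tail $e^{-\theta}$ motivates a hypothesis. We subtract $\theta$ from that tail, which keeps the slope away from zero, and use the resulting function in the proof itself.

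\section{Objective Functions with Prescribed Local Behavior}\label{sec:glue}

All of our objectives are functions $F:\mathbb R\to\mathbb R$. As in \cite{VP24}, we write $\dot F$ and $\ddot F$ for the first two derivatives, and we require two properties.

\begin{property}\label{p:lb} $\inf F>-\infty$. \end{property}
\begin{property}\label{p:lip} $F$ is differentiable, and $\dot F$ is Lipschitz continuous on every compact set. \end{property}

A nonnegative function that is smooth, by which we mean $C^\infty$, has both properties. The next lemma supplies such functions for both parts of the proof.

\begin{lemma}\label{lem:glue}
Let $X\subset\mathbb R$ have finitely many points in each bounded interval. For each $x\in X$, let $h_x:\mathbb R\to\mathbb R$ be smooth with $h_x(x)>0$. Then there is a smooth $F$ with $\min F=0$ such that $F=h_x$ on a neighborhood of $x$, for every $x\in X$.
\end{lemma}

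\begin{proof}
Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$. For $x\in X$, choose $r_x\in(0,1]$ to be at most half the distance from $x$ to any other point of $X$, and so small that $h_x>0$ on $I_x=(x-r_x,x+r_x)$. The intervals $I_x$ are disjoint, and a bounded set meets only finitely many of them. Hence
\begin{equation}\label{eq:glue}
F(\theta)=\sum_{x\in X}\varphi\Big(\frac{\theta-x}{r_x}\Big)\,h_x(\theta)
\end{equation}
is smooth and nonnegative, equals $h_x$ near $x$, and vanishes at the endpoints of each $I_x$.
\end{proof}

\section{Divergence for Methods without a Descent Test}\label{sec:div}

We first recall the ten methods. We then show that they all escape to infinity on one convex function, and finally we change the values of that function along the way.

\subsection{Preliminaries}\label{sub:methods}

Write $g_k=\dot F(\theta_k)$ and, for $k\ge1$, $q_k=(\theta_k-\theta_{k-1})/(g_k-g_{k-1})$. Seven of the methods have the form $\theta_{k+1}=\theta_k-m_kg_k$, with the step sizes in Table~\ref{tab:steps}.

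\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Step sizes in one dimension, as specified in \cite{VP24}. Recursions and formulas involving $q_k$ apply for $k\geq1$. The last column is established in Lemma~\ref{lem:escape}.}
\label{tab:steps}
\begin{tabular}{@{}llll@{}}\toprule
\textbf{Method} & \textbf{Parameters} & \textbf{Step size $m_k$} & \textbf{Lower bound}\\ \midrule
Diminishing & $m_k>0$, $\sum_k m_k=\infty$ & $m_k$ & $m_k$\\
Constant & $m>0$ & $m$ & $m$\\
Barzilai--Borwein & $m_0>0$ & $q_k$ & $\min\{m_0,1\}$\\
Lipschitz approx. & $m_0>0$ & $\min\{\sqrt{1+w_{k-1}}\,m_{k-1},\,|q_k|/2\}$, & $\min\{m_0,1/2\}$\\
 & & $w_0=\infty$, $w_k=m_k/m_{k-1}$ & \\
Weighted damping & $b_0>0$ & $1/b_k$, $\ b_k=b_{k-1}+g_k^2/b_{k-1}$ & $1/(b_0+4k/b_0)$\\
Scaled trust region & $\zeta\in(0,1]$, $\mu\in(0,1)$ & $(\zeta+g_0^2+\cdots+g_k^2)^{-\mu}$ & $1/(4k+5)$\\
Polyak & none & $(F(\theta_k)-\min F)/g_k^2$ & $1/4$\\ \bottomrule
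\end{tabular}
\end{table}

The remaining three methods have a parameter $m>0$.
\begin{itemize}
\item The \emph{negative curvature method} adds to the step $-mg_k$ a second step, which is zero whenever $\ddot F(\theta_k)\ge0$.
\item The \emph{Bregman distance method}, in the Euclidean proximal form of \cite[\S3.5]{VP24}, takes $\theta_{k+1}$ to be a local minimizer of $F(\theta)+(\theta-\theta_k)^2/(2m)$. As there, divergence is asserted for some choice of local minimizers.
\item \emph{Nesterov's method} sets $z_0=\theta_0$ and
\[
y_k=\theta_k+\Big(1-\frac{A_k}{A_{k+1}}\Big)(z_k-\theta_k),\quad
\theta_{k+1}=y_k-m\dot F(y_k),\quad
z_{k+1}=z_k-m(A_{k+1}-A_k)\dot F(y_k).
\]
Here $A_k=B_k+1/m$, $B_0=0$ and $B_{k+1}=B_k+(1+\sqrt{4B_k+1})/2$. We use only that $A_k>0$ and $A_{k+1}-A_k\ge1$.
\end{itemize}

\subsection{Escape on a Convex Function}

Let $H(\theta)=e^{-\theta}-\theta$. Then
\begin{equation}\label{eq:H}
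-\dot H>1\ \text{ and }\ \ddot H>0\ \text{ on }\mathbb R,
\qquad
-\dot H\le2\ \text{ and }\ \ddot H\le1\ \text{ on }[0,\infty).
\end{equation}
The \emph{reference run} of a method is its run on $H$ from $\theta_0=0$. In Polyak's method, we replace the optimality gap by $1+\theta_k$ for this run.

\begin{lemma}\label{lem:escape}
In every reference run, $\theta_k\ge0$ and $\theta_k\to\infty$. The same holds for Nesterov's $y_k$.
\end{lemma}

\begin{proof}
Take a method in Table~\ref{tab:steps}, and suppose that $0=\theta_0<\cdots<\theta_k$. By \eqref{eq:H} and the mean value theorem, $1<-g_i\le2$ for $0\le i\le k$ and $q_i\ge1$ for $1\le i\le k$. These inequalities give the last column of the table. For the two recursive rules, they do so through $m_i\ge\min\{m_{i-1},1/2\}$ and $b_0\le b_i\le b_{i-1}+4/b_0$. Thus $\theta_{k+1}\ge\theta_k+m_k>\theta_k$, and the induction continues. Each entry of the last column has a divergent sum, so $\theta_k\to\infty$.

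Since $\ddot H>0$, the negative curvature method coincides with the constant step size method. The Bregman subproblem is strongly convex, and its minimizer satisfies $\theta_{k+1}=\theta_k-m\dot H(\theta_{k+1})>\theta_k+m$. In Nesterov's method, $\theta_k\le z_k$ gives $\theta_k\le y_k\le z_k$, which gives $\theta_k+m<\theta_{k+1}\le z_{k+1}$. By induction, $y_k\ge\theta_k\ge km$.
\end{proof}

\subsection{One Objective for All Ten Methods}

\begin{theorem}\label{thm:div}
Fix any parameters for each of the ten methods of subsection~\ref{sub:methods}. There is a smooth $F$ with $\min F=0$ on which each of them, started at $\theta_0=0$, generates iterates satisfying
\[
\theta_k\to\infty,\qquad F(\theta_k)=1+\theta_k\to\infty,\qquad \inf_k|\dot F(\theta_k)|=1.
\]
The same conclusions hold for Nesterov's $y_k$.
\end{theorem}

\begin{proof}
Let $X$ consist of all the points $\theta_k$ and $y_k$ of the ten reference runs. By Lemma~\ref{lem:escape}, $X$ lies in $[0,\infty)$ and has finitely many points in each bounded interval. Apply Lemma~\ref{lem:glue} with
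\[
h_x(\theta)=H(\theta)-H(x)+1+x .
\]
Near each $x\in X$, the difference $F-H$ is constant, and $F(x)-\min F=1+x$. Hence $F$ returns the same derivatives, and the same optimality gaps, that the reference runs used. Moreover, each Bregman iterate is still a strict local minimizer of its subproblem. Every reference run is therefore a run on $F$. Finally, $|\dot F(x)|=1+e^{-x}$ for $x\in X$, which gives the infimum.
\end{proof}

The example for Polyak's method in \cite{VP24} starts at $1$ and has $\inf_k|\dot F(\theta_k)|=1/8$. The function $F(\theta-1)/8$ reproduces these constants, because Polyak's iterates do not change when the objective is multiplied by a positive number. For constant step sizes, \cite{VP24} also gives an objective that does not depend on $m$. We include their example to complete (A).

\begin{proposition}\label{prop:quartic}
Let $F(\theta)=\theta^4/4$, $m>0$ and $\theta_0^2>2/m$. With constant step size $m$, the sequences $|\theta_k|$, $F(\theta_k)$ and $|\dot F(\theta_k)|$ all tend to infinity.
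\end{proposition}

\begin{proof}
Let $\lambda=m\theta_0^2-1>1$. By induction, $|\theta_{k+1}|=(m\theta_k^2-1)|\theta_k|\ge\lambda|\theta_k|$.
\end{proof}

\begin{remark}
The example of \cite{PB} has bounded level sets, and ours can be given them too. Add $\big(1-\sum_x\varphi((\theta-x)/r_x)\big)(\theta+2)^2$ to the function in Theorem~\ref{thm:div}. Nothing changes near the points of $X$, and the minimum is still $0$, attained at $-2$. The new function equals $(\theta+2)^2$ outside the intervals $I_x$. On $I_x\subset(-1,\infty)$, it is a convex combination of $(\theta+2)^2$ and $h_x(\theta)\ge x-1\ge\theta-2$.
\end{remark}

\section{Evaluation Explosion for Methods with a Descent Test}\label{sec:exp}

We now turn to (B). We put the four methods in a common form, and then treat them together.

\subsection{Preliminaries}\label{sub:back}

At an iterate $\theta$, each method computes trial steps $s$, indexed by $\ell=0,1,\ldots$, and accepts the first one whose decrease $D=F(\theta)-F(\theta+s)$ passes a test. One evaluation is charged for $\theta_0$ and one for each trial point. Let
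\[
U_\sigma(s)=\dot F(\theta)s+\tfrac12\ddot F(\theta)s^2+\tfrac13\sigma|s|^3 .
\]
\begin{itemize}
\item \emph{Armijo's backtracking} has parameters $\alpha>0$ and $\delta,\rho\in(0,1)$. It tries $s=-\alpha\delta^\ell\dot F(\theta)$ and accepts if $D\ge-\rho\dot F(\theta)s$.
\item \emph{Cubic regularized Newton} has parameters $L_0>0$ and $\delta_1>1$. It tries a minimizer $s$ of $U_\sigma$ with $\sigma=L_0\delta_1^\ell/2$, and accepts if $D\ge-U_\sigma(s)$.
\item \emph{Adaptive cubic regularization}, with exact Hessians, has parameters $\sigma_0>0$, $\delta_2\ge\delta_1>1$ and $0<\eta_1\le\eta_2<1$. Beginning with $\sigma=\sigma_0$, it tries a minimizer $s$ of $U_\sigma$ and accepts if $D\ge-\eta_1U_\sigma(s)$. A rejection multiplies $\sigma$ by a factor in $[\delta_1,\delta_2]$. An acceptance with $D>-\eta_2U_\sigma(s)$ allows $\sigma$ to be kept or lowered freely.
\item \emph{Lipschitz constant line search} uses only gradient steps when $\ddot F(\theta)\ge0$, and these depend on parameters $L_0>0$ and $\delta_1>1$. Beginning with $L=L_0$, it tries $s=-\dot F(\theta)/L$ and accepts if $D\ge-\dot F(\theta)s/2$. A rejection multiplies $L$ by $\delta_1$. An acceptance allows $L$ to be kept or lowered freely.
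\end{itemize}
We settle the free choices as the proofs in \cite[\S4.4, \S4.5]{VP24} do: the factor is $\delta_2$, and $\sigma$ and $L$ return to $\sigma_0$ and $L_0$ whenever this is allowed.

Suppose that an iteration begins with these initial values at a point where $\dot F(\theta)=-g<0$ and $\ddot F(\theta)=0$. Then $U_\sigma$ has the unique minimizer $s=\sqrt{g/\sigma}$, at which $U_\sigma(s)=-2gs/3$. Consequently, the $\ell$th trial step is $t_\ell(g)$, and it is accepted exactly when $D\ge c\,g\,t_\ell(g)$, with $t_\ell$ and $c$ as in Table~\ref{tab:trials}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Trial steps and acceptance constants at a point with slope $-g$ and zero curvature.}
\label{tab:trials}
\begin{tabular}{@{}lll@{}}\toprule
\textbf{Method} & $t_\ell(g)$ & $c$\\ \midrule
Armijo's backtracking & $\alpha\delta^\ell g$ & $\rho$\\
Cubic regularized Newton & $(2g/(L_0\delta_1^\ell))^{1/2}$ & $2/3$\\
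Adaptive cubic regularization & $(g/(\sigma_0\delta_2^\ell))^{1/2}$ & $2\eta_1/3$\\
Lipschitz constant line search & $g/(L_0\delta_1^\ell)$ & $1/2$\\ \bottomrule
\end{tabular}
\end{table}

We need only two consequences of the table.
\begin{enumerate}
\item[(i)] The step $t_\ell(g)$ is positive, strictly increasing in $g$, and strictly decreasing in $\ell$.
\item[(ii)] Since $0<c<1$, a trial with $D=0$ is rejected and a trial with $D=g\,t_\ell(g)$ is accepted. In the latter case $\sigma$ and $L$ return to their initial values; for $\sigma$, this is because $D=-\frac32U_\sigma(s)>-\eta_2U_\sigma(s)$.
\end{enumerate}

\subsection{Arbitrary Evaluation Counts}

\begin{theorem}\label{thm:exp}
Fix one of the four methods of subsection~\ref{sub:back}, its parameters, and positive integers $J$ and $n_0,\ldots,n_{J-1}$. There is a smooth $F$ with $\min F=0$ on which the method, started at $\theta_0=0$, uses exactly $n_j$ trial points to pass from $\theta_j$ to $\theta_{j+1}$, for $0\le j<J$. No point is evaluated twice, and $1\le|\dot F(\theta_j)|\le2$ for $0\le j\le J$.

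In particular, if $n_j=2^j$, then the total number of evaluations upon acceptance of $\theta_j$ is $1+\sum_{i<j}2^i=2^j$, for $j=1,\ldots,J$.
\end{theorem}

\begin{proof}
We first choose the points. Let $x_0=0$. For $j=0,\ldots,J-1$ in turn, pick $d_j\in[1,2]$ so that the points
\[
x_j+t_\ell(d_j),\qquad 0\le\ell<n_j,
\]
differ from all points chosen earlier. This is possible by (i): each of the finitely many pairs of an index $\ell$ and an earlier point rules out at most one value of $d_j$. By (i) again, the new points differ from one another. Let $x_{j+1}$ be the one with $\ell=n_j-1$, and let $R_j$ be the set of the others.

We next choose the values. Set $d_J=v_J=1$ and, going backwards, $v_j=v_{j+1}+d_j(x_{j+1}-x_j)>0$. Apply Lemma~\ref{lem:glue} to the finite set of chosen points, with
\[
h_{x_j}(\theta)=v_j-d_j(\theta-x_j),\qquad h_x(\theta)=v_j\quad\text{for }x\in R_j .
\]
At $x_j$, the slope of $F$ is $-d_j$ and the curvature is zero. The decrease from $x_j$ is $0$ at each point of $R_j$, and it is $d_j(x_{j+1}-x_j)$ at $x_{j+1}$. By (ii) and induction on $j$, the method at $\theta_j=x_j$ rejects the $n_j-1$ points of $R_j$ and then accepts $\theta_{j+1}=x_{j+1}$.
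\end{proof}

For the Lipschitz constant line search, \cite{VP24} also allows any second derivatives $\kappa_j\ge0$ at the iterates. Adding $\kappa_j(\theta-x_j)^2/2$ to $h_{x_j}$ provides them, and changes neither the steps nor the tests of that method. This completes (B).

\begin{remark}
For Armijo's method, the finite horizon $J$ in (B) cannot be removed. Suppose that $F$ has Properties~\ref{p:lb} and~\ref{p:lip}, and that $n_j=2^j$ for all $j$. The accepted step sizes $\tau_j=\alpha\delta^{2^j-1}$ are summable, and the test gives $\sum_j\tau_j\dot F(\theta_j)^2<\infty$. By the Cauchy--Schwarz inequality, $\sum_j|\theta_{j+1}-\theta_j|<\infty$. The iterates, and hence the trial points, then lie in a compact interval, on which $\dot F$ has a Lipschitz constant $\Lambda>0$. Every trial step size up to $2(1-\rho)/\Lambda$ passes the test, so $n_j$ is bounded, which is a contradiction.
\end{remark}

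\section{Conclusion}

Both failures found by Varner and Patel follow from the freedom to assign objective values independently of derivatives on a set without accumulation points. A method that never tests for descent can be made to repeat its run on $e^{-\theta}-\theta$ while the objective grows. A method that does test for descent can be made to accept whichever trial point we name, once the trial points are distinct. To extend either conclusion to another method, one needs to check only that it escapes on the reference function, or that it satisfies (i) and (ii).

\end{document}
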